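# Convergence Rates for Factor-Based Realized Covolatility Estimation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Frobenius-norm rates in the main theorem of Bollerslev, Meddahi, and Nyawa (2019), and correct one of them. The setting is a strict factor model for $p$ assets, with $n$ synchronous returns, exogenous serially independent noise, and uniformly bounded fourth moments. The proof rests on one matrix inequality and one martingale bound. With standard tuning, the three benchmark estimators have error $O_p(pn^{-1/5})$. The factor-based estimator has error $O_p(pn^{-1/4})$ under the approximation used to derive it, namely that the estimated factors are rotated true factors plus noise. Without that approximation, the same rate holds if $n=O(p^4)$ and either there is one factor or the estimated factors are first rotated to be uncorrelated in sample. Gaussian examples show that neither qualification can be dropped. For the feasible estimator, the rate is therefore false as originally stated.

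**Keywords:** Integrated covolatility; factor models; pre-averaging; realized kernels; Nyström approximation.

**JEL Classification:** C13, C38, C58.

## 1 Introduction

We revisit the asymptotic theory of the large-dimensional covolatility estimator of Bollerslev, Meddahi, and Nyawa (2019) (henceforth BMN). Its convergence rate can be obtained without showing that either the estimated factors or their loadings converge. This shortens the proof, and it also reveals which conditions the rate requires.

To fix ideas, let $\Sigma$ be the integrated covolatility matrix of $p$ assets, each with $n$ noisy intraday returns. Theorem 3.1 of BMN states that their factor-based estimator satisfies

$$\|\hat\Sigma-\Sigma\|_F=O_p(pn^{-1/4}),\qquad n,p\to\infty. \tag{1}$$

It also gives errors of order $pn^{-1/5}$ for three benchmarks. These are the adjusted modulated realized covariance $MRC^\delta$ of Christensen, Kinnebrock, and Podolskij (2010), the realized kernel $MRker$ of Barndorff-Nielsen, Hansen, Lunde, and Shephard (2011), and the composite kernel $\hat\Sigma_{comp}$ of Lunde, Shephard, and Sheppard (2016).

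BMN reach (1) component by component. They first recover the factors up to a rotation and a noise term, following Stock and Watson (2002). They then derive separate rates for the factor volatilities, the loadings and the idiosyncratic volatilities, and combine them.[^1] Related analyses include Fan, Fan, and Lv (2008) for observed factors, and Fan, Liao, and Mincheva (2013), Aït-Sahalia and Xiu (2017), Kong (2018), and Dai, Lu, and Xiu (2019) for latent ones. It is familiar from this work that estimating the factors is harmless only if $p$ is large enough.

Our argument uses three earlier ideas. First, a rank-$K$ matrix is determined by its action on $K$ suitable vectors. This underlies the Nyström approximation (Williams and Seeger, 2001; see Park and Nakatsukasa, 2022, for indefinite matrices). Second, Fan and Liao (2022) show that the weights used to form factors need not be accurate eigenvectors. Third, pre-averaging and kernel estimators are quadratic forms of the same kind (Christensen, Kinnebrock, and Podolskij, 2010, Section 3.5). We bound their entries uniformly over assets, in the spirit of Wang and Zou (2010).

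With these ideas, we write $\hat\Sigma$ as a function of the full pre-averaged covolatility matrix and bound its error through three matrix identities. The bound holds path by path, so the dependence between the weights and the returns needs no attention. The upper bounds use no central limit theorem, no eigenvector perturbation theory and no separation between the factor variances.

One part of the original statement cannot be proved. BMN derive their estimator by treating the estimated factors as rotated true factors plus noise. Under that approximation, we prove (1) with no restriction on the relative size of $n$ and $p$. For the feasible estimator, built from the eigenvectors of $MRker$, (1) is false in general. We prove the bound $O_p(1+pn^{-1/5})$ and show that it is attained with two factors. A $K\times K$ rotation of the factors, which is unnecessary when $K=1$, restores (1) whenever $n=O(p^4)$.

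Section 2 gives the assumptions and the estimator. Section 3 states the rates and the counterexamples, and Section 4 concludes. The tuning conventions and all proofs are in the Appendix.

[^1]: We refer to the version of BMN dated October 22, 2018. This account of their proof follows the main text, as we did not have access to the Supplementary Appendix.

## 2 Theoretical setup

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$, $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of random variables. The $k$th largest eigenvalue is $\lambda_k(\cdot)$, and $Diag(A)$ is the diagonal part of $A$. Constants $C$ do not depend on $n$, $p$, the asset or the time.

### 2.1 The benchmark model

The frictionless log-prices follow

$$dX_t^*=b\,dF_t+dE_t,\qquad dF_{kt}=\sigma_{fkt}\,dB^F_{kt},\qquad dE_{it}=\sigma_{\varepsilon it}\,dB^E_{it},\qquad 0\le t\le1,$$

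with independent Brownian motions. The $K$-dimensional process $F$ does not depend on $n$ or $p$. Thus

$$\Sigma=L+\Psi,\qquad L=b\Lambda b', \tag{2}$$

where the diagonal matrices $\Lambda$ and $\Psi$ contain the integrated factor and idiosyncratic variances. We observe

$$X_{j/n}=X^*_{j/n}+u_j,\qquad u_j=cg_j+\eta_j,\qquad j=0,\dots,n,$$

where $g_j$ has fixed dimension $K'$. The increments of $X$, $X^*$ and $F$ over the $j$th interval are $r_j$, $r_j^*$ and $f_j$.

**Assumption 1**

- The loadings $b$ are nonrandom with uniformly bounded entries, and $b'b/p\to I_K$.
- $\lambda:=\min_k\Lambda_{kk}>0$ almost surely.
- $\mathbb E\sigma_{fkt}^4\le C$ and $\mathbb E\sigma_{\varepsilon it}^4\le C$.

**Assumption 2**

- The loadings $c$ are nonrandom with uniformly bounded entries.
- The vectors $(g_j,\eta_j)$ are centered, independent over $j$, and independent of the filtration of the frictionless prices.
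- Their covariance matrix does not depend on $j$, and their coordinates have fourth moments at most $C$.

This is the model of BMN, with the regularity conditions made explicit. Their numbered assumptions are phrased mainly through covariances and do not list uniform moment bounds. Exogenous noise with finite fourth moments is the setting of the pre-averaging theory on which they build (Christensen, Kinnebrock, and Podolskij, 2010). We take the moment bounds to be uniform over assets because the Frobenius norm sums $p^2$ errors.

### 2.2 Estimation methodology

Given factor returns $\hat f_j$, BMN set

$$\hat b_{ik}=\frac{MRC(r_i,\hat f_k)}{PRV(\hat f_k)},\qquad \hat\epsilon=r-\hat b\hat f,\qquad \hat\Sigma=\hat bD\hat b'+\hat\Psi. \tag{3}$$

Here $r_i$ and $\hat f_k$ denote coordinate series, and $D$ and $\hat\Psi$ are diagonal with entries $PRV(\hat f_k)$ and $PRV(\hat\epsilon_i)$. The pre-averaging estimator $PRV$ of Jacod, Li, Mykland, Podolskij, and Vetter (2009) and its multivariate counterpart $MRC$ are defined in Appendix A.1. Rescaling a factor leaves $\hat\Sigma$ unchanged.

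#### 2.2.1 Two specifications of $\hat f$

The *idealized factors* are

$$\hat f_j=Hf_j+\Gamma(g_j-g_{j-1}), \tag{4}$$

where $H$ is orthogonal, $H\Lambda H'$ is diagonal, and $\|\Gamma\|=O_p(1)$. Both matrices may be random. This is the approximation adopted in Section 2.2.2 of BMN, with the rotated factors uncorrelated as in their Section 2.2.3.

The *principal component factors* are

$$\hat f_j=W'r_j. \tag{5}$$

The columns of $W$ are any orthonormal basis for the span of the $K$ leading eigenvectors of a symmetric pilot matrix $S$ with $\|S-\Sigma\|_F=O_p(pn^{-1/5})$. The feasible estimator of BMN takes $S=MRker$ and uses the eigenvectors themselves.

#### 2.2.2 The estimator in matrix form

Let $M$ be the $p\times p$ $MRC$ matrix of the returns. Let $M_0$ be the same matrix with the slightly different finite-sample constants of $PRV$. For all vectors $v$ and $w$, including data-dependent ones,

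$$MRC(v'r,w'r)=v'Mw,\qquad PRV(w'r)=w'M_0w.$$

When $\hat f=W'r$, the estimator (3) is therefore

$$D=Diag(W'M_0W),\quad \hat b=MWD^{-1},\quad J=I-\hat bW',\quad \hat\Sigma=\hat bD\hat b'+Diag(JM_0J'). \tag{6}$$

We also define

$$N=W'MW-D.$$

Its off-diagonal entries are the realized covariances between the estimated factors, which (3) ignores. If $W'TW$ is diagonal for some matrix $T$, then $N=W'(M-T)W-Diag(W'(M_0-T)W)$, so that

$$\|N\|_F\le\|M-T\|_F+\|M_0-T\|_F. \tag{7}$$

## 3 Comparing different estimators

### 3.1 Convergence rates

The first lemma is deterministic. It holds because the residual map $J$ nearly annihilates $L$ and nearly preserves $\Psi$.

**Lemma 3.1** *Let $\Sigma$ have the form (2), let $M$ and $M_0$ be any symmetric matrices, and let $W$ be any matrix with $K$ orthonormal columns for which $D$ and $W'LW$ are invertible. Then (6) satisfies $\|\hat\Sigma-\Sigma\|_F\le6\gamma^3\rho$, where*

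$$\gamma=1+\|M\|\,\|D^{-1}\|+\|L\|\,\|(W'LW)^{-1}\|,$$

$$\rho=\|M-\Sigma\|_F+\|M_0-\Sigma\|_F+\|\Psi W\|_F+\|N\|_F.$$

Proof: See Appendix A.2.

The second lemma makes no use of the factor structure. We call a random matrix $O_2(a)$ if each of its entries has $L^2$ norm at most $Ca$.

**Lemma 3.2** *Under Assumptions 1-2, with the tuning of Appendix A.1:*

- *$M-\Sigma$ and $M_0-\Sigma$ are $O_2(n^{-1/4})$.*
- *$MRC^\delta-\Sigma$ and $MRker-\Sigma$ are $O_2(n^{-1/5})$.*

*The same holds for the stacked series $(X,F,g)$, with $\Sigma$ replaced by the integrated covolatility matrix of $(X^*,F,0)$.*

Proof: See Appendix A.3.

Together, the two lemmas give the rates of all four estimators.

**Theorem 3.1** *Under Assumptions 1-2, with the estimators defined and tuned as in Appendix A.1, let $n\to\infty$ and $p\to\infty$ at arbitrary relative speeds.*

*(i) For the benchmark estimators:*

- $\|MRC^\delta-\Sigma\|_F=O_p(pn^{-1/5})$.
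- $\|MRker-\Sigma\|_F=O_p(pn^{-1/5})$.
- $\|\hat\Sigma_{comp}-\Sigma\|_F=O_p(\sqrt{p(p-1)}\,n^{-1/5})$.

*(ii) With the idealized factors (4), $\|\hat\Sigma-\Sigma\|_F=O_p(pn^{-1/4})$.*

*(iii) With the principal component factors (5), $\|\hat\Sigma-\Sigma\|_F=O_p(1+pn^{-1/4}+\|N\|_F)$. In particular:*

- *If $W'MW$ or $W'\Sigma W$ is diagonal, the error is $O_p(1+pn^{-1/4})$. This is $O_p(pn^{-1/4})$ when $n=O(p^4)$.*
- *If the columns of $W$ are eigenvectors of $S$, the error is $O_p(1+pn^{-1/5})$.*

Proof: See Appendix A.4.

**Remark:** The matrix $W'MW$ is automatically diagonal when $K=1$. For any $K$, it becomes diagonal on replacing $W$ by $WO$, where $O$ is an orthogonal matrix of eigenvectors of $W'MW$. Using the eigenvectors of $M$ in place of those of $MRker$ has the same effect. The growth condition is mild: the application in BMN has $p=384$ and about 104 synchronized observations per day.

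### 3.2 Sharpness: why the feasible rate needs qualifications

Let $p$ be a multiple of four, and choose mutually orthogonal $b_1,b_2,c\in\{-1,1\}^p$. Take constant volatilities with $\Psi=I_p$, and either

$$K=1,\quad L=2b_1b_1',\qquad\text{or}\qquad K=2,\quad L=2b_1b_1'+b_2b_2'. \tag{8}$$

Let $g_j\sim\mathcal N(0,\sigma_g^2)$ and $\eta_j\sim\mathcal N(0,\sigma_\eta^2I_p)$ be independent of each other, over time, and of the prices, with fixed $\sigma_g,\sigma_\eta\ge0$. These models satisfy our assumptions and Assumptions 1-2 of BMN.

**Theorem 3.2** *In the models (8), let $W$ consist of the $K$ leading eigenvectors of $MRker$, use the tuning of Appendix A.1, and let $n,p\to\infty$.*

- *If $K=1$ and $p=o(n^{1/4})$, then $\|\hat\Sigma-\Sigma\|_F\ge1-o_p(1)$.*
- *If $K=2$, there is a constant $c_0>0$ such that, whatever the relative speeds of $n$ and $p$,*

$$\liminf\ \mathbb P\left(\|\hat\Sigma-\Sigma\|_F\ge c_0(1+pn^{-1/5})\right)\ge\tfrac1{36}.$$

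*In both cases (1) fails.*

Proof: See Appendix A.5.

The first failure arises because a portfolio of $p$ assets retains some idiosyncratic risk. The second arises because the eigenvectors diagonalize $MRker$ and not $M$. The regressions in (3), run one factor at a time, then inherit the slower rate of the kernel.

## 4 Conclusion

In a strict factor model with synchronous prices, exogenous serially independent noise and bounded fourth moments, the rates of the four estimators follow from one matrix inequality and one bound for quadratic forms. The three benchmark rates hold as BMN state them, and so does the rate $pn^{-1/4}$ for idealized factors. With estimated factors, that rate holds when $n=O(p^4)$ and the factors are uncorrelated in sample. It can fail if either condition is removed.

## Appendix

### A.1 The estimators and their tuning

All tuning parameters are nonrandom.

**Pre-averaging.** Let $\phi\not\equiv0$ be continuous, zero outside $(0,1)$, and piecewise continuously differentiable with a piecewise Lipschitz derivative. For a window $q$, put $\phi_j=\phi(j/q)$ and

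$$\psi_1=\int\phi'^2,\qquad \psi_2=\int\phi^2,\qquad \psi_1^q=q\sum_j(\phi_j-\phi_{j-1})^2,\qquad \psi_2^q=\frac1q\sum_j\phi_j^2.$$

Riemann approximation gives $\psi_i^q=\psi_i+O(1/q)$. Define

$$\bar r_i=\sum_{j=1}^{q-1}\phi_jr_{i+j},\qquad U=\frac1{q\psi_2}\sum_{i=0}^{n-q+1}\bar r_i\bar r_i',\qquad \hat\Omega=\frac1{2n}\sum_{j=1}^nr_jr_j'.$$

For $q=\theta\sqrt n+o(n^{1/4})$ with $\theta>0$, the $MRC$ and $PRV$ matrices are

$$M=\frac n{n-q+2}\,U-\frac{\psi_1^q}{\theta^2\psi_2^q}\,\hat\Omega,\qquad M_0=\frac q{\theta\sqrt n}\,U-\frac{\psi_1}{\theta^2\psi_2}\,\hat\Omega.$$

For $q\asymp n^{3/5}$, the rate-optimal choice $\delta=1/10$, set $MRC^\delta=\frac n{n-q+2}U$.

**Realized kernel.** Let $\kappa$ be even and twice continuously differentiable, with $\kappa(0)=1$ and $\kappa,\kappa',\kappa''$ square integrable. The Parzen kernel is an example. Take a bandwidth $h\asymp n^{3/5}$ and put $\kappa_j=\kappa(j/h)$. Average $m$ prices at each end of the day, where $m/n+1/m=O(n^{-1/5})$. The resulting returns are $y_j=r_j$ for $m<j\le n-m$, and

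$$y_m=X_{m/n}-\frac1m\sum_{j<m}X_{j/n},\qquad y_{n-m+1}=\frac1m\sum_{j>n-m}X_{j/n}-X_{(n-m)/n}.$$

Then $MRker=\sum_{j,l=m}^{n-m+1}\kappa_{j-l}\,y_jy_l'$.

**Composite kernel.** Entry $(i,j)$ of $\hat\Sigma_{comp}$ is taken from the realized kernel of assets $i$ and $j$. Its bandwidth $h_{ij}=h_{ji}$ lies between two fixed positive multiples of $n^{3/5}$. The matrix may then be regularized by Frobenius projection onto a closed convex set containing $\Sigma$, such as the positive semi-definite cone. Other regularizations are not considered. The variant that assembles correlations is treated at the end of Appendix A.4.

### A.2 Proof of Lemma 3.1

Put $Z=(W'LW)^{-1}W'L$. The matrices $\hat b$, $J$ and $Z$ have spectral norm at most $\gamma$. Since $W'LW=(W'b)\Lambda(b'W)$ is invertible, $Z=(b'W)^{-1}b'$, and so $L=LWZ$. Also,

$$JMW=\hat bD-\hat b(D+N)=-\hat bN.$$

Therefore

$$JL=JLWZ=-\left[\hat bN+J(M-L)W\right]Z. \tag{9}$$

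As $(M-L)W=(M-\Sigma)W+\Psi W$, this gives $\|JL\|_F\le\gamma^2\rho$. Using $D\hat b'=W'M$ and $J=I-\hat bW'$, we have

$$\hat bD\hat b'-L=\hat bW'(M-L)-JL, \tag{10}$$

$$JM_0J'-\Psi=(JL)J'+J(M_0-\Sigma)J'-\hat b(\Psi W)'J'-(\Psi W)\hat b'. \tag{11}$$

Each of the six terms on the right has Frobenius norm at most $\gamma^3\rho$. The error $\hat\Sigma-\Sigma$ is (10) plus the diagonal part of (11). ∎

### A.3 Proof of Lemma 3.2

We use the Burkholder–Davis–Gundy inequality (Protter, 2005, Chapter IV): a local martingale $Y$ starting at zero satisfies $\|Y_t\|_4^2\le C\|[Y]_t\|_2$. For martingale differences $d_t$, it gives $\|\sum_td_t\|_4^2\le C\sum_t\|d_t\|_4^2$.

**A bound for quadratic forms.** Let $z_s$ be vector martingale differences with $\|z_{si}\|_4^2\le C\tau_s$ for every coordinate $i$. Let $V_s=O_2(\tau_s)$ be such that $z_sz_s'-V_s$ are also martingale differences. For a nonrandom symmetric array $G$,

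$$\sum_{s,t}G_{st}z_sz_t'=\sum_sG_{ss}V_s+O_2(v),\qquad v^2=\sum_{s,t}G_{st}^2\tau_s\tau_t. \tag{12}$$

Indeed, entry $(i,j)$ of the part $t<s$ is the sum over $s$ of the orthogonal terms $z_{si}\sum_{t<s}G_{st}z_{tj}$. By Cauchy–Schwarz and the inequality above, each has second moment at most $C\tau_s\sum_tG_{st}^2\tau_t$. The part $t>s$ is the transpose. The remaining terms $G_{ss}(z_sz_s'-V_s)$ are orthogonal and $O_2(|G_{ss}|\tau_s)$. This proves (12).

To treat a form $\sum a_{jl}r_jr_l'$, take $z=(r_1^*,\dots,r_n^*,u_0,\dots,u_n)$, revealing the frictionless path first and the noise afterwards. For $r_j^*$, take $\tau=1/n$ and let $V$ be the integrated covolatility over the $j$th interval. For $u_j$, take $\tau=1$ and $V=\Omega:=Var(u_j)$.

Extend $a$ by zero. Since $r_j=r_j^*+u_j-u_{j-1}$, the return-return, return-noise and noise-noise blocks of $G$ are, up to sign, $a$, its first differences, and its mixed second differences. Suppose that, for some $h$ with $\sqrt n=O(h)$, the rows of these blocks have sums of squares

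$$O(h),\qquad O(h^{-1}),\qquad O(h^{-3}), \tag{13}$$

respectively. Then $v^2=O(h/n+1/h+n/h^3)=O(h/n)$.

**Pre-averaging.** For $U$, the weights are

$$a_{jl}=\frac1{q\psi_2}\sum_{i=0}^{n-q+1}\phi_{j-i}\phi_{l-i}.$$

Since $\phi$ is Lipschitz, the three blocks have entries of order $1$, $q^{-1}$ and $q^{-2}$. All vanish for $|j-l|>q$. Hence (13) holds with $h=q$.

Moreover, $a_{jj}=\psi_2^q/\psi_2=1+O(1/q)$, except at $O(q)$ indices near the ends, where it is bounded. The noise in $\bar r_i$ is $\sum_j(\phi_j-\phi_{j+1})u_{i+j}$, whose squared coefficients sum to $\psi_1^q/q$. Thus (12) gives

$$U=\Sigma+\frac{(n-q+2)\psi_1^q}{q^2\psi_2}\,\Omega+O_2\left(\sqrt{q/n}\right).$$

For $q\asymp n^{3/5}$, both error terms are $O_2(n^{-1/5})$. Since $n/(n-q+2)=1+O(q/n)$, the claim for $MRC^\delta$ follows.

For $q=\theta\sqrt n+o(n^{1/4})$, we obtain

$$U=\Sigma+\frac{\psi_1}{\theta^2\psi_2}\Omega+O_2(n^{-1/4}).$$

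The array $G$ of $\hat\Omega$ has $O(n)$ nonzero entries of order $1/n$, so (12) gives $\hat\Omega=\Omega+\Sigma/(2n)+O_2(n^{-1/2})$. Both $M$ and $M_0$ have the form

$$\left(1+O(n^{-1/4})\right)U-\left(\frac{\psi_1}{\theta^2\psi_2}+O(n^{-1/4})\right)\hat\Omega,$$

which is $\Sigma+O_2(n^{-1/4})$.

**Realized kernel.** Apply (12) to

$$z=(y_m-u_m,\ r^*_{m+1},\dots,r^*_{n-m},\ y_{n-m+1}+u_{n-m},\ u_m,\dots,u_{n-m}).$$

The two terms containing $y$ involve returns and noise variables that appear nowhere else in the list, so this is again a martingale difference sequence. For these two terms, take $\tau=e:=m/n+1/m$ and let $V$ be the conditional second moment.

The blocks of $G$ are $\kappa_{j-l}$ and its first and second differences. Cauchy–Schwarz on intervals of length $1/h$ gives

$$\sum_j\kappa_j^2\le2h\int\kappa^2+\frac2h\int\kappa'^2,\qquad \sum_j(\kappa_{j+1}-\kappa_j)^2\le\frac1h\int\kappa'^2,$$

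$$\sum_j(\kappa_{j+1}-2\kappa_j+\kappa_{j-1})^2\le\frac C{h^3}\int\kappa''^2.$$

These are the bounds (13). The two end terms add $O(e^2+eh/n+e/h)$ to $v^2$. Also,

$$\sum_sG_{ss}V_s=\Sigma+O_2(e)+2(1-\kappa_1)(n-2m+1)\Omega,$$

and $1-\kappa_1=O(h^{-2})$ because $\kappa'(0)=0$. Hence

$$MRker-\Sigma=O_2\left(\sqrt{h/n}+e+n/h^2\right)=O_2(n^{-1/5}).$$

The stacked series $(X,F,g)$ is the martingale $(X^*,F,0)$ plus the noise $(u,0,g)$. These have the same moment and independence properties, so the proof applies unchanged. ∎

### A.4 Proof of Theorem 3.1

**Part (i).** A $p\times p$ matrix that is $O_2(a)$ has Frobenius norm $O_p(pa)$, by Markov's inequality. Lemma 3.2 therefore gives the first two rates. Its bound is uniform over the bandwidths $h_{ij}$, and projection onto a closed convex set containing $\Sigma$ cannot increase the distance to $\Sigma$. Since $p\asymp\sqrt{p(p-1)}$, the third rate follows.

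**Control of $\gamma$.** We have $\|L\|=O_p(p)$, and $\|\Psi\|_F=O_p(\sqrt p)$ because $\mathbb E\Psi_{ii}^2\le C$. By Lemma 3.2,

$$\|M-\Sigma\|_F+\|M_0-\Sigma\|_F=O_p(pn^{-1/4}). \tag{14}$$

Thus $M$ and $M_0$ are within $o_p(p)$ of $L$. Suppose that

$$\lambda_K(W'LW)\ge p\lambda-o_p(p). \tag{15}$$

The diagonal entries of $D$ then obey the same lower bound. Hence Lemma 3.1 applies with probability tending to one, and $\gamma=O_p(1)$. In each remaining part, it suffices to check (15) and bound $\rho$.

**Part (ii).** Treat $\sqrt p\,\hat f$ as $K$ additional assets. Their loadings are $\sqrt pH$ and their idiosyncratic variances are zero. In this part, all matrices refer to the enlarged system. With $W=(0,I_K)'$, the upper left block of (6) is the estimator (3).

The orders of $\|L\|$ and $\|\Psi\|_F$ are unchanged, and (14) still holds. Indeed, by Lemma 3.2, the errors for $(X,\sqrt pF,\sqrt pg)$ have expected squared Frobenius norm at most $C(p+Kp+K'p)^2n^{-1/2}$. The enlarged system is the image of this series under a matrix of norm $O_p(1)$.

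Now $\Psi W=0$, and $W'\Sigma W=W'LW=pH\Lambda H'$ is diagonal with smallest entry $p\lambda$. This gives (15). By (14) and (7) with $T=\Sigma$, we have $\rho=O_p(pn^{-1/4})$.

**Part (iii).** The nonzero eigenvalues of $L/p$ are those of $\Lambda^{1/2}(b'b/p)\Lambda^{1/2}$, so $\lambda_K(L)/p\to\lambda$. Also, $\|S-L\|_F=O_p(\sqrt p+pn^{-1/5})=o_p(p)$. Weyl's inequality says that a symmetric perturbation moves each eigenvalue by at most its spectral norm. Since $\lambda_K(W'SW)=\lambda_K(S)$, it gives

$$\lambda_K(W'LW)\ge\lambda_K(S)-\|S-L\|\ge\lambda_K(L)-2\|S-L\|,$$

which proves (15).

The span of $W$ is invariant under $S$, so $W=SW(W'SW)^{-1}$. Since $\Psi$ is diagonal and $\max_{i,j}|L_{ij}|=O_p(1)$,

$$\|\Psi W\|_F\le\frac{\|\Psi S\|_F}{\lambda_K(S)}\le\frac{\|\Psi\|_F\left(\sqrt p\max_{i,j}|L_{ij}|+\|S-L\|\right)}{\lambda_K(S)}=O_p(1+\sqrt p\,n^{-1/5}).$$

Because $\sqrt p\,n^{-1/5}\le1+pn^{-1/4}$, we obtain $\rho=O_p(1+pn^{-1/4}+\|N\|_F)$. The special cases follow from (7) with $T=M$, $T=\Sigma$ and $T=S$. ∎

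**Remark:** A composite kernel may instead multiply each pairwise kernel correlation by the square roots of two univariate kernel variances. With a common bandwidth, this is the same estimator. With different bandwidths, its rate is unchanged if the kernel is positive semi-definite and $R=\max_i\Sigma_{ii}/\min_i\Sigma_{ii}=O_p(1)$. To see this, note that the geometric mean of $x/\Sigma_{ii}$ and $y/\Sigma_{jj}$ lies between them, so

$$\left|\sqrt{xy}-\sqrt{\Sigma_{ii}\Sigma_{jj}}\right|\le\sqrt R\left(|x-\Sigma_{ii}|+|y-\Sigma_{jj}|\right),\qquad x,y\ge0.$$

Apply this to both the univariate and the pairwise variance estimates. As the correlations lie in $[-1,1]$, the two versions differ by $\sqrt R\cdot O_2(n^{-1/5})$ before projection.

### A.5 Proof of Theorem 3.2

Write $S=MRker$, let $\hat w_k$ be the columns of $W$, and put $w_k=b_k/\sqrt p$. We use the Davis–Kahan bound (Yu, Wang, and Samworth, 2015, Corollary 1). If the $k$th eigenvalue of $\Sigma$ is at distance $d>0$ from the others, the $k$th unit eigenvectors of $S$ and $\Sigma$, suitably signed, differ by at most $2^{3/2}\|S-\Sigma\|/d$.

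Here $d\ge p$, so $\|\hat w_k-w_k\|=O_p(n^{-1/5})$. In particular, $\max_{i,k}|W_{ik}|=o_p(1)$. By (11), the diagonal matrix $\hat\Psi-I_p$ has Frobenius norm $O_p(\rho)$. Cauchy–Schwarz then gives

$$|\hat w_k'(\hat\Psi-I_p)\hat w_l|\le\max_i|W_{ik}|\,\|\hat\Psi-I_p\|_F=o_p(\rho).$$

Next,

$$W'\hat bD\hat b'W=(D+N)D^{-1}(D+N)=W'MW+N+ND^{-1}N.$$

The last term is $o_p(\rho)$, because $\|N\|_F=O_p(pn^{-1/5})$ by (7) and $\|D^{-1}\|=O_p(1/p)$. Together with (14), these facts give

$$W'(\hat\Sigma-\Sigma)W=I_K+N+O_p(pn^{-1/4})+o_p(\rho). \tag{16}$$

Each entry of (16) is at most $\|\hat\Sigma-\Sigma\|_F$ in absolute value. The diagonal entries of $N$ are $\hat w_k'(M-M_0)\hat w_k=O_p(pn^{-1/4})$.

**One factor.** If $p=o(n^{1/4})$, then $\rho=O_p(1)$ and (16) equals $1+o_p(1)$.

**Two factors.** Put $a=1+pn^{-1/5}$, so that $\rho=O_p(a)$, and let $\xi=w_1'Sw_2$. Since $\hat w_1'S\hat w_2=0$ and $w_1'\Sigma w_2=0$,

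$$N_{12}=\hat w_1'(M-S)\hat w_2=w_1'(\Sigma-S)w_2+o_p(a)=-\xi+o_p(a).$$

The first row of (16) is thus $(1,-\xi)+o_p(a)$, and

$$\|\hat\Sigma-\Sigma\|_F\ge\tfrac12(1+|\xi|)-o_p(a). \tag{17}$$

It remains to bound $|\xi|$ from below. We have $\xi=\alpha'A\beta$, where $A=(\kappa_{j-l})$, $\alpha_j=w_1'y_j$ and $\beta_j=w_2'y_j$. Since $b_1,b_2,c$ are orthogonal, $\alpha$ and $\beta$ are independent centered Gaussian vectors. Their frictionless parts have independent coordinates of variance at least $p/n$. Their covariance matrices therefore satisfy $C_\alpha,C_\beta\succeq(p/n)I$.

Let $s_i$ be the singular values of $C_\alpha^{1/2}AC_\beta^{1/2}$. Then $\xi$ has the law of $\sum_is_i\zeta_i\tilde\zeta_i$, with all $\zeta_i,\tilde\zeta_i$ independent standard normal. Consequently, for some constant $c_1>0$,

$$\mathbb E\xi^4\le9(\mathbb E\xi^2)^2,\qquad \mathbb E\xi^2=\sum_is_i^2\ge\frac{p^2}{n^2}\|A\|_F^2\ge c_1p^2n^{-2/5}.$$

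The last step holds because $\kappa\ge1/2$ near zero, so $\|A\|_F^2$ is at least a constant multiple of $nh$. The Paley–Zygmund inequality yields

$$\mathbb P\left(\xi^2\ge\tfrac12\mathbb E\xi^2\right)\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge\frac1{36}.$$

Combining this with (17) proves the claim. ∎

**Remark:** Section 2.2.2 of BMN also assumes that the eigenvector error contributes $o_p(\max(n,p)^{-1/2})$ to each estimated factor return, through both the frictionless return and the noise. This does not rescue (1). Take $K=2$, $p\le n$ and $\sigma_g=\sigma_\eta=0$. The noise contribution vanishes, and the other is $p^{-1/2}(\hat w_k-w_k)'r_j^*=O_p(n^{-7/10})$. The additional assumption holds, and Theorem 3.2 still applies.
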